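# THE EXPLORATION THRESHOLD FOR POLICY GRADIENT WITH BOUNDED FEATURES IN DISCOUNTED LQR

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper determines how much Gaussian exploration policy gradient needs, in the worst case, when bounded nonlinear features are added to a linear policy in the discounted Linear-Quadratic Regulator (LQR). Agazzi and Chen [1] prove convergence for policies that are linear in the state. Their Appendix A proposes an extension to Gaussian policies of fixed variance $\sigma^2$ whose mean is only linear in the *parameters*. We show how far that extension can go.

If the mean of the policy is uniformly within $\sigma\sqrt{8\log(1/\gamma)}$ of the optimal control, where $\gamma$ is the discount factor, then the cost decreases along the segment to the optimum. This holds for all bounded measurable features, with distance measured in the norm of Section 1.1.1. As $\gamma\to1$, the constant $8$ is optimal: just beyond this radius, a single feature can trap policy gradient, even when the initial state has a smooth positive density.

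**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\varrho(\cdot)$ for the spectral radius, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $x_\pm=\max(\pm x,0)$. For $\gamma\in(0,1)$ we set

$$\lambda=\log\frac1\gamma,\qquad h=\sqrt{\frac{\gamma}{1-\gamma}},\qquad \mathrm{Li}_{1/2}(\gamma)=\sum_{k\ge1}\frac{\gamma^k}{\sqrt k}.$$

### 1.1. Preliminaries and Background.

*1.1.1. The LQR with Gaussian exploration.* Fix $\gamma\in(0,1)$ and $\sigma>0$. The policy with mean $F:\mathbb R^n\to\mathbb R^m$ has cost

$$C(F)=\mathbb E\sum_{t\ge0}\gamma^t\big(x_t^\intercal Qx_t+u_t^\intercal Ru_t\big),\qquad x_{t+1}=Ax_t+Bu_t,\qquad u_t=F(x_t)+\sigma\eta_t .$$

The $\eta_t$ are independent standard Gaussian vectors, independent of $x_0\sim\mathcal D$. Throughout, $(A,B)$ is controllable, $Q,R\succ0$, and $\mathcal D$ has finite moments of all orders.

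Let $P\succ0$ solve the discounted Riccati equation, and put $H=R+\gamma B^\intercal PB$ and $K^*=-\gamma H^{-1}B^\intercal PA$. We use the standard facts that $\gamma\varrho(A+BK^*)^2<1$ and that

$$x^\intercal Qx+u^\intercal Ru+\gamma(Ax+Bu)^\intercal P(Ax+Bu)-x^\intercal Px=(u-K^*x)^\intercal H(u-K^*x).\tag{1.1}$$

Let $C^*$ be the cost of $F(x)=K^*x$, and let $H_{\min},H_{\max}$ be the extreme eigenvalues of $H$. Actions are measured in the norm

$$|v|_H=(v^\intercal Hv/H_{\min})^{1/2}\ge\|v\|.$$

For a single input this is the absolute value.

*1.1.2. Policies that are linear in the parameters.* Given bounded Borel features $\Lambda_1,\dots,\Lambda_N:\mathbb R^n\to\mathbb R^m$, we consider

$$F_\vartheta(x)=Kx+\beta_\alpha(x),\qquad \beta_\alpha=\sum_{i=1}^N\alpha_i\Lambda_i,\qquad \vartheta=(K,\alpha).\tag{1.2}$$

Parameters carry the Euclidean norm of their entries. We write $\vartheta^*=(K^*,0)$, $A_K=A+BK$ and $\Omega=\{\vartheta:\gamma\varrho(A_K)^2<1\}$. Policy gradient means the flow $\dot\vartheta=-\nabla C(\vartheta)$. Since $\sigma$ is fixed, entropy regularization adds only a constant to $C$, so all results apply to the regularized objective too.

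**Definition 1.** A parameter $\vartheta$ is *trapped* if it lies in a compact set $\mathcal T$ that contains no optimal parameter and satisfies $C>C(\vartheta)$ on $\partial\mathcal T$.

A continuous path from $\vartheta$ along which the cost does not increase cannot leave $\mathcal T$. The cost is lower semicontinuous (Lemma 1), so its minimum over $\mathcal T$ is attained in the interior and exceeds $C^*$. Thus $\mathcal T$ contains a spurious local minimum, and the cost of policy gradient started at $\vartheta$ stays bounded away from $C^*$.

**Definition 2.** The *critical radius* $r_*(\gamma)$ is the infimum of $\sigma^{-1}\sup_x|F_\vartheta(x)-K^*x|_H$ over all systems, initial distributions, classes (1.2) and trapped parameters $\vartheta$.

### 1.2. Related Works.

Global convergence for linear policies is due to Fazel et al. [6], and was carried to the discounted problem in [1]. The closest work to ours, besides [1], is its sequel [5]. For deterministic policies with Lipschitz features, it constructs a spurious local minimum and proves convergence in a neighborhood of the optimum of unspecified size. Han, Razaviyayn and Xu [8] obtain local strong convexity when the features and their gradients have small Lipschitz constants. The global optimality criterion of [3] asks for closure under policy improvement, which (1.2) need not have.

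The smoothing effect of exploration is studied in [2, 4, 13]. To our knowledge, no earlier work gives a radius that is uniform over bounded features, or an example matching such a radius. Deterministic policies with two slopes are treated by gradient domination in [1, Section 4.2] and [11].

Our positive results use the energy $\|\vartheta-\vartheta^*\|^2$ suggested in [1, Appendix A]. They establish weak quasi-convexity in the sense of [9]; a related radial criterion for gain-scheduled LQR appears in [12]. The likelihood-ratio formula goes back to [14]. Lemma 4 extends the classical value $1/\sqrt{2\lambda}$ of the Gittins index of Brownian motion at the origin [10] from stopping rules to controlled volatilities. The matching example is evaluated with Sparre Andersen's identity [7].

### 1.3. Contributions.

Under the assumptions of Section 1.1, we prove the following.

- (*Sharp Threshold*) For every $\gamma\in(0,1)$,
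$$\sqrt{8\log(1/\gamma)}\;\le\; r_*(\gamma)\;\le\;\frac{\sqrt{8\pi}}{\mathrm{Li}_{1/2}(\gamma)}.$$
Both sides are asymptotic to $\sqrt{8(1-\gamma)}$ as $\gamma\to1$. The upper bound uses one input, one feature and a large state dimension.

- (*Convergence*) Policy gradient converges in an explicit ball around $\vartheta^*$ whose radius depends on the features only through their supremum norm. If $K$ is frozen at $K^*$, the radius has the sharp constant. If $K$ is also trained, the constant is smaller and a system-dependent restriction appears.

- (*Counterexamples in One Dimension*) Up to absolute constants, $r_*(\gamma)$ equals $\sqrt{(1-\gamma)/\gamma}$ on all of $(0,1)$. This order is attained by a step function in the scalar model of [1, Appendix A]. Moreover, for every scalar LQR and a suitable Gaussian initial distribution, exploration gives the two-slope class of [1, Section 4.2] a spurious local minimum.

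Section 2 proves the positive results. Section 3 shows that the constant is sharp, Section 4 gives the scalar examples, and Section 5 discusses what remains open.

## 2. CONVERGENCE OF POLICY GRADIENT WITH BOUNDED FEATURES

Dividing states, actions and features by $\sigma$ leaves the parameters unchanged and divides the cost by $\sigma^2$. We therefore take $\sigma=1$ in all lemmas and proofs, and restore $\sigma$ in the theorems.

### 2.1. Auxiliary Lemmas.

**Definition 3.** Along a trajectory of the policy with mean $F$, let

$$e_t=F(x_t)-K^*x_t,\qquad z_t=|e_t|_H,\qquad M_t=\sum_{i<t}e_i^\intercal\eta_i,\qquad J=\sum_{t\ge0}\gamma^t\,\mathbb E z_t^2 .$$

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $x_0,\eta_0,\dots,\eta_{t-1}$.

**Lemma 1.** (*Cost Difference*) *For every Borel $F$ of at most linear growth, $C(F)=C^*+H_{\min}J$, where both sides may be infinite. On any family of such functions that is linear in a finite-dimensional parameter, $J$ is lower semicontinuous.*

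*Proof of Lemma 1.* Summing (1.1) along the trajectory gives

$$\mathbb E\sum_{t<T}\gamma^t(x_t^\intercal Qx_t+u_t^\intercal Ru_t)+\gamma^T\mathbb E\,x_T^\intercal Px_T=\mathbb E\,x_0^\intercal Px_0+\sum_{t<T}\gamma^t\big(\operatorname{Tr}H+H_{\min}\mathbb Ez_t^2\big).$$

If $C(F)<\infty$, then $\sum_t\gamma^t\|x_t\|_2^2<\infty$ because $Q\succ0$. The same holds if $J<\infty$, because $x_{t+1}=A_{K^*}x_t+B(e_t+\eta_t)$ and $\sqrt\gamma A_{K^*}$ is stable. In either case the terminal term vanishes as $T\to\infty$, which proves the identity.

Next, regard each $x_i$ as a linear function of $(x_0,u_0,\dots,u_{i-1})$. This function does not depend on $F$, and

$$\mathbb Ez_t^2=\iint|F(x_t)-K^*x_t|_H^2\prod_{i<t}\varphi\big(u_i-F(x_i)\big)\,\mathrm du\,\mathcal D(\mathrm dx_0).\tag{2.1}$$

The integrand is nonnegative and continuous in the parameter, so Fatou's lemma gives the second claim. □

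The next lemma bounds the influence of one noise vector on the linear part of a later error. For $\vartheta=(K,\alpha)$, put $\Delta=K-K^*$ and

$$r=\sup_x|\beta_\alpha(x)|_H,\qquad g_j=\sup_{\|v\|=1}|\Delta A_K^jBv|_H,\qquad d_j=r\sum_{p<j}g_p,\qquad \psi_t=\big(|\Delta x_t|_H-r\big)_+ .$$

**Lemma 2.** (*Influence of the Noise*) *We have $0\le z_t^2-\psi_t^2\le4rz_t$. If $t=i+j+1$ with $i,j\ge0$, and $v$ is an $\mathcal F_i$-measurable vector with finite moments, then*

$$\big|\mathbb E[\psi_t^2\,v^\intercal\eta_i]\big|\le(2g_j+4d_j)\,\|z_t\|_2\,\|v\|_2 .$$

*Proof of Lemma 2.* The first claim follows from $\psi_t\le z_t\le\psi_t+2r$. For the second, remove the nonlinear feedback after time $i$ and set

$$y=A_K^j\big(A_Kx_i+B\beta_\alpha(x_i)+B\eta_i\big)+\sum_{p<j}A_K^pB\eta_{t-1-p}.$$

Then $x_t-y=\sum_{p<j}A_K^pB\beta_\alpha(x_{t-1-p})$, so $|\Delta(x_t-y)|_H\le d_j$. Hence $\chi=(|\Delta y|_H-r-d_j)_+$ satisfies $\chi\le\psi_t\le\chi+2d_j$, and therefore $0\le\psi_t^2-\chi^2\le4d_jz_t$. By Cauchy–Schwarz,

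$$\big|\mathbb E[(\psi_t^2-\chi^2)v^\intercal\eta_i]\big|\le4d_j\|z_t\|_2\|v\|_2 .$$

With $x_0$ and all other noise vectors fixed, $\chi$ is a $g_j$-Lipschitz function of $\eta_i$. Gaussian integration by parts and $\chi\le z_t$ give

$$\big|\mathbb E[\chi^2v^\intercal\eta_i]\big|=\big|\mathbb E[2\chi\,v^\intercal\nabla_{\eta_i}\chi]\big|\le2g_j\|z_t\|_2\|v\|_2 .\qquad\square$$

**Lemma 3.** (*Radial Derivative*) *For the class (1.2), $J$ is finite and continuously differentiable on $\Omega$, and*

$$\langle\nabla J(\vartheta),\vartheta-\vartheta^*\rangle=2J+\sum_{t\ge0}\gamma^t\,\mathbb E[z_t^2M_t].\tag{2.2}$$

*Proof of Lemma 3.* Fix $t$ and $x_0$. The map $u\mapsto(u_i-Kx_i)_{i<t}$ is affine with a unit triangular linear part, and $\beta_\alpha$ is bounded. So the integrand in (2.1) and its $\vartheta$-derivatives have Gaussian decay in $u$, locally uniformly in $\vartheta$. The inner integral is thus continuously differentiable.

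In a parameter direction that changes $F$ by $f$, its derivative is the conditional expectation, given $x_0$, of

$$\frac{2}{H_{\min}}e_t^\intercal Hf(x_t)+\sum_{i<t}z_t^2\,f(x_i)^\intercal\eta_i .\tag{2.3}$$

This conditional expectation grows at most polynomially in $x_0$, locally uniformly in $\vartheta$. Hence $\mathbb Ez_t^2$ is continuously differentiable, and its derivative is the expectation of (2.3).

Near a given point of $\Omega$ there is $\rho>1$ with $\gamma\rho^2<1$ and $\|A_K^j\|=O(\rho^j)$ uniformly. Then $g_j$, $d_j$, $\|z_j\|_2$ and $\|f(x_j)\|_2$ are all $O(\rho^j)$. For $t=i+j+1$, Lemma 2 gives

$$\big|\mathbb E[z_t^2f(x_i)^\intercal\eta_i]\big|\le(4r+2g_j+4d_j)\|z_t\|_2\|f(x_i)\|_2=O(\rho^{2t}).$$

The expectation of (2.3) is therefore $O((t+1)\rho^{2t})$, and the series for $J$ can be differentiated term by term. In the direction $\vartheta-\vartheta^*$ we have $f(x_t)=e_t$, which gives (2.2). □

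By (2.2), the cost can decrease away from the optimum only if large errors are concentrated on trajectories where $M_t$ is negative. The following inequality limits this effect.

**Lemma 4.** (*Martingale Inequality*) *Let $e_t,z_t$ be any $\mathcal F_t$-measurable variables with $\|e_t\|\le z_t$ and $0\le a\le z_t\le b$, and let $M_t=\sum_{i<t}e_i^\intercal\eta_i$. Then*

$$\sum_{t\ge0}\gamma^t\,\mathbb E[z_t^2M_t]\ge-\frac{b-a}{\sqrt{2\lambda}}\sum_{t\ge0}\gamma^t\,\mathbb Ez_t^2 .$$

*Proof of Lemma 4.* The case $b=0$ is trivial. Replacing $z_t$ by $\max(z_t,\varepsilon)$ and letting $\varepsilon\to0$, we may assume $a>0$. Put $\kappa=\sqrt{2\lambda}$ and $c=(b-a)/\kappa$. Let $s(y)=b$ for $y<0$ and $s(y)=a$ for $y\ge0$, and define

$$w(y)=y+c-c\exp\big(-\kappa|y|/s(y)\big),\qquad U(y)=\lambda^{-1}s(y)^2w(y).$$

We have $U(0)=0$ and $U'(0-)=U'(0+)=ab/\lambda$. Also

$$U''(y)=-2c\exp\big(-\kappa|y|/s(y)\big).$$

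Thus $U$ is concave and twice continuously differentiable, $U'$ is bounded, and $w=y+c+U''/2$.

For $y\ge0$ we have $w(y)\ge0$. For $y<0$ we have $w(y)\le y-c\kappa y/b=ay/b\le0$. Consequently, whenever $\|e\|\le z$ and $z\in[a,b]$,

$$z^2(y+c)+\tfrac12\|e\|^2U''(y)\;\ge\; z^2w(y)\;\ge\; s(y)^2w(y)=\lambda U(y).\tag{2.4}$$

Realize $\eta_t=W_{t+1}-W_t$ for a Brownian motion $W$ independent of $x_0$. Extend $M$ to real times by $M_v=M_t+e_t^\intercal(W_v-W_t)$ for $v\in[t,t+1]$. Itô's formula and (2.4) give

$$\gamma^T\,\mathbb EU(M_T)\ge-\mathbb E\int_0^T\gamma^v z_{\lfloor v\rfloor}^2(M_v+c)\,\mathrm dv .$$

The left side tends to zero, since $\mathbb E|M_T|\le b\sqrt T$. Moreover, $\mathbb E[z_t^2M_v]=\mathbb E[z_t^2M_t]$ for $v\in[t,t+1]$. Letting $T\to\infty$, we obtain

$$\frac{1-\gamma}{\lambda}\sum_{t\ge0}\gamma^t\,\mathbb E[z_t^2(M_t+c)]\ge0.\qquad\square$$

### 2.2. Gradient Flow Convergence.

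**Theorem 1.** *In the class (1.2), let $\vartheta=(K^*,\alpha)$ and $\omega=\sup_x|\beta_\alpha(x)|_H-\inf_x|\beta_\alpha(x)|_H$. Then*

$$\langle\nabla C(\vartheta),\vartheta-\vartheta^*\rangle\ge2\left(1-\frac{\omega}{\sigma\sqrt{8\log(1/\gamma)}}\right)\big(C(\vartheta)-C^*\big).$$

*In particular, if $\gamma<\exp(-\omega^2/(8\sigma^2))$, then $\vartheta$ is stationary only if it is optimal.*

*Proof of Theorem 1.* Here $z_t=|\beta_\alpha(x_t)|_H$. Insert Lemma 4, with $b-a=\omega$, into (2.2) and use Lemma 1. □

When $K\ne K^*$ the error is unbounded, and we use Lemma 2 instead. The closed loop need not be stable.

**Theorem 2.** *In the class (1.2), let $\vartheta\in\Omega$, $r=\sigma^{-1}\sup_x|\beta_\alpha(x)|_H$ and $\ell=\sum_{j\ge0}\gamma^{(j+1)/2}g_j$. Then*

$$\langle\nabla C(\vartheta),\vartheta-\vartheta^*\rangle\ge2\left(1-2rh-\ell-\frac{2r\ell\sqrt\gamma}{1-\sqrt\gamma}\right)\big(C(\vartheta)-C^*\big).$$

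*Proof of Theorem 2.* Since $\mathbb EM_t^2=\sum_{i<t}\|e_i\|_2^2$, we have $\sum_t\gamma^t\mathbb EM_t^2\le h^2J$. The first claim of Lemma 2 and Cauchy–Schwarz give

$$\Big|\sum_t\gamma^t\,\mathbb E[(z_t^2-\psi_t^2)M_t]\Big|\le4rhJ .$$

The second claim, with $v=e_i$, gives

$$\begin{aligned}
\Big|\sum_t\gamma^t\,\mathbb E[\psi_t^2M_t]\Big|
&\le\sum_{j\ge0}(2g_j+4d_j)\sum_{i\ge0}\gamma^{i+j+1}\|z_{i+j+1}\|_2\|z_i\|_2\\
&\le J\sum_{j\ge0}\gamma^{(j+1)/2}(2g_j+4d_j)=\Big(2\ell+\frac{4r\ell\sqrt\gamma}{1-\sqrt\gamma}\Big)J .
\end{aligned}$$

Substitute both estimates into (2.2). □

To state the convergence result, define the size of the features and the gain of the optimal closed loop by

$$\bar\Lambda=\sup_{\|\alpha\|=1}\sup_x|\beta_\alpha(x)|_H,\qquad G=\sqrt{\frac{H_{\max}}{H_{\min}}}\;\sum_{j\ge0}\gamma^{j/2}\|A_{K^*}^jB\| .$$

**Theorem 3.** *Consider the class (1.2) in either of the following settings.*

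1. *The gain is frozen at $K^*$, $\delta<\sigma\sqrt{8\lambda}/\bar\Lambda$, and $\zeta=2\big(1-\delta\bar\Lambda/(\sigma\sqrt{8\lambda})\big)$.*
2. *Both $K$ and $\alpha$ are trained, $\delta=\frac18\min\big(\sigma/\bar\Lambda,\,1/G\big)\sqrt{(1-\gamma)/\gamma}$, and $\zeta=\frac34$.*

*If $\|\vartheta(0)-\vartheta^*\|<\delta$, then every maximal solution of the gradient flow exists for all $s\ge0$. Along it, $\|\vartheta(s)-\vartheta^*\|$ is nonincreasing and*

$$C(\vartheta(s))-C^*\le\frac{\delta^2}{2\zeta s}.$$

*Proof of Theorem 3.* We first show that the closed ball of radius $\delta$ lies in $\Omega$ and that, on this ball,

$$\langle\nabla C,\vartheta-\vartheta^*\rangle\ge\zeta(C-C^*).\tag{2.5}$$

In the first setting this is Theorem 1.

In the second, $rh\le1/8$ and $\sqrt\gamma\,\delta G\le h\delta G\le1/8$. From the identity $A_K^j=A_{K^*}^j+\sum_{p<j}A_{K^*}^{j-1-p}B\Delta A_K^p$ we get, for $X\in\{I,B\}$ and every $T$,

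$$\sum_{j\le T}\gamma^{j/2}\|A_K^jX\|\le\sum_{j\ge0}\gamma^{j/2}\|A_{K^*}^jX\|+\frac18\sum_{j\le T}\gamma^{j/2}\|A_K^jX\| .$$

Taking $X=I$ shows that $\vartheta\in\Omega$. Taking $X=B$ shows that $\ell\le2\sqrt\gamma\,\delta G\le1/4$. Since $1-\sqrt\gamma\ge(1-\gamma)/2$,

$$\frac{2r\ell\sqrt\gamma}{1-\sqrt\gamma}\le8(rh)(h\delta G)\le\frac18 .$$

Theorem 2 now gives (2.5).

Solutions exist locally because $\nabla C$ is continuous. By (2.5), they satisfy

$$\frac{\mathrm d}{\mathrm ds}\|\vartheta-\vartheta^*\|^2\le-2\zeta(C-C^*),$$

so they stay in the ball and extend to all times. Integrating this inequality, and using that $C$ is nonincreasing along the flow, gives the rate. □

## 3. OPTIMALITY OF THE THRESHOLD

We now prove the main result: the constant in Theorem 1 cannot be improved as $\gamma\to1$. Lemma 5 reduces the construction of a trap to a comparison of two costs with $K=K^*$. We indicate the initial distribution by a subscript on $J$.

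**Lemma 5.** *Consider a single-input system and the class $Kx+\alpha\Lambda(x)$, where $\Lambda$ is bounded and not almost everywhere zero. Suppose that $0<\alpha_1<\alpha_2$ and*

$$J_{\mathcal D_0}(K^*,\alpha_2)<J_{\mathcal D_0}(K^*,\alpha_1).\tag{3.1}$$

*Then, for all small $p>0$, the parameter $(K^*,\alpha_2)$ is trapped under $\mathcal D=(1-p)\mathcal D_0+p\,N(0,p^{-2}I)$. Moreover, $\alpha\mapsto J_{\mathcal D}(K^*,\alpha)$ has a non-optimal stationary point in $(0,\alpha_2)$.*

*Proof of Lemma 5.* Choose $\bar J$ strictly between the two sides of (3.1). By lower semicontinuity, there is $\varepsilon>0$ such that $J_{\mathcal D_0}(K,\alpha_1)>\bar J$ whenever $\|K-K^*\|\le\varepsilon$.

If $\|K-K^*\|>\varepsilon$, the term $t=0$ of the wide Gaussian component gives, for small $p$,

$$J_{\mathcal D}(K,\alpha_1)\ge p\big(\varepsilon/p-\alpha_1\sup|\Lambda|\big)^2>\bar J.$$

Thus $J_{\mathcal D}\ge(1-p)\bar J$ on the entire hyperplane $\alpha=\alpha_1$. On the other hand, for small $p$,

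$$J_{\mathcal D}(K^*,\alpha_2)\le J_{\mathcal D_0}(K^*,\alpha_2)+\frac{p\,\alpha_2^2\sup|\Lambda|^2}{1-\gamma}<(1-p)\bar J .$$

Finally, $J_{\mathcal D}\ge\mathbb E|(K-K^*)x_0+\alpha\Lambda(x_0)|^2$. The right side is a positive definite quadratic form in $\vartheta-\vartheta^*$, because $\Lambda$ does not agree almost everywhere with a linear function. So $\vartheta^*$ is the only optimum, and $J_{\mathcal D}\to\infty$ at infinity. We can therefore take $\mathcal T$ to be the intersection of $\{\alpha\ge\alpha_1\}$ with a large closed ball.

For the last claim, the maximum of $J_{\mathcal D}(K^*,\cdot)$ on $[0,\alpha_2]$ is positive and is attained in the interior. □

The proof of Lemma 4 suggests the worst feature. It should make the largest permitted error while $M_t\le0$, and switch off once $M_t$ becomes positive. A feature can do this if the state remembers the past inputs.

**Theorem 4.** *Let $\gamma\in(0,1)$, $\sigma>0$ and $r>\sqrt{8\pi}/\mathrm{Li}_{1/2}(\gamma)$. There are a single-input LQR, of dimension $n$ depending on $\gamma$ and $r$, a feature $\Lambda:\mathbb R^n\to\{0,1\}$, and a mixture $\mathcal D$ of two nondegenerate Gaussians with the following properties.*

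1. *In the class $Kx+\alpha\Lambda(x)$, the parameter $(K^*,r\sigma)$ is trapped.*
2. *If $K$ is frozen at $K^*$, the cost has a non-optimal stationary point with $0<\alpha<r\sigma$.*

*Proof of Theorem 4.* Take $Q=I$, $R=1$ and the shift register

$$x_{t+1}=\big(u_t,\,x_t^{(1)},\dots,x_t^{(n-1)}\big),$$

which is controllable. The diagonal matrix with entries $P_{ii}=\sum_{j=0}^{n-i}\gamma^j$ satisfies $B^\intercal PA=0$ and $P=Q+\gamma A^\intercal PA$. It therefore solves the Riccati equation, and $K^*=0$.

Fix a level $L>0$. If no coordinate of $x$ exceeds $L$, set $\Lambda(x)=0$. Otherwise let $i$ be the first index with $x^{(i)}>L$, and set

$$\Lambda(x)=\mathbf 1\Big\{\sum_{p=1}^k\big(x^{(i-p)}-r\big)\le0\ \text{ for all }1\le k<i\Big\}.$$

Let $\mathcal D_0$ be the Gaussian with mean $(2L,0,\dots,0)$ and covariance $I$. The large initial coordinate moves along the register and marks the time.

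Run the policy with mean $\alpha\Lambda$, and let $E_t$ be the event that $x_0^{(1)}>L$ and $u_0,\dots,u_{t-1}\le L$. Since $u_p\le|\alpha|+\eta_p$, we have $\mathbb P(E_t)\to1$ as $L\to\infty$. On $E_t$, we have $\Lambda(x_t)=0$ if $t\ge n$. If $t<n$, the first coordinate above $L$ has index $t+1$, and

$$\Lambda(x_t)=\mathbf 1\Big\{\sum_{p<k}(u_p-r)\le0\ \text{ for all }1\le k\le t\Big\}.$$

Until this indicator first vanishes, the inputs are $u_p=\alpha+\eta_p$. So it equals $\mathbf 1\{\tau>t\}$, where

$$\tau=\min\{k\ge1:S_k>0\},\qquad S_k=\sum_{p<k}(\eta_p+\alpha-r).$$

By dominated convergence, for each fixed $\alpha$,

$$\lim_{n\to\infty}\lim_{L\to\infty}J_{\mathcal D_0}(0,\alpha)=\Psi(\alpha):=\alpha^2\sum_{t\ge0}\gamma^t\,\mathbb P(\tau>t).\tag{3.2}$$

Sparre Andersen's identity [7, Section XII.7] states that, for any random walk with independent identically distributed steps and $0<\gamma<1$,

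$$\sum_{t\ge0}\gamma^t\,\mathbb P(S_1\le0,\dots,S_t\le0)=\exp\Big(\sum_{k\ge1}\frac{\gamma^k}{k}\,\mathbb P(S_k\le0)\Big).$$

In our case it gives

$$\Psi(\alpha)=\alpha^2\exp\Big(\sum_{k\ge1}\frac{\gamma^k}{k}\,\Phi\big((r-\alpha)\sqrt k\big)\Big).$$

The series can be differentiated term by term, and the assumption on $r$ yields

$$(\log\Psi)'(r)=\frac2r-\frac{\mathrm{Li}_{1/2}(\gamma)}{\sqrt{2\pi}}<0 .$$

Hence $\Psi(\alpha_1)>\Psi(r)$ for some $\alpha_1\in(0,r)$. By (3.2), choosing $n$ large and then $L$ large gives (3.1) with $\alpha_2=r$. Lemma 5 completes the proof. □

**Corollary 5.** *For every $\gamma\in(0,1)$,*

$$\max\Big\{\sqrt{8\log(1/\gamma)},\ \frac12\sqrt{\frac{1-\gamma}{\gamma}}\Big\}\le r_*(\gamma)\le\frac{\sqrt{8\pi}}{\mathrm{Li}_{1/2}(\gamma)} .$$

*In particular, $r_*(\gamma)=\sqrt{8(1-\gamma)}+O(1-\gamma)$ as $\gamma\to1$.*

*Proof of Corollary 5.* The upper bound is Theorem 4.

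Suppose that $\sup_x|F_\vartheta(x)-K^*x|_H$ is below the stated maximum. Since it is finite, $K=K^*$. Every point of the segment from $\vartheta$ to $\vartheta^*$ obeys the same bound. By Theorem 1, or by Theorem 2 with $\ell=0$, the cost does not increase along this segment. So $\vartheta$ is not trapped.

Comparison with $\int_1^\infty e^{-\lambda v}v^{-1/2}\,\mathrm dv$ gives $\mathrm{Li}_{1/2}(\gamma)\ge\sqrt{\pi/\lambda}-2$, and the asymptotic formula follows. □

**Remark 3.1.** These estimates give $0.28<r_*(0.99)<0.32$. For a single input, the radius $\sigma\sqrt{8\log(1/\gamma)}$ corresponds to a Kullback–Leibler divergence of $4\log(1/\gamma)$ from the optimal action distribution at each state. For $\gamma$ near $1$, this is about four nats per effective horizon.

**Remark 3.2.** The feature may be taken smooth with values in $[0,1]$. Mollifications of $\Lambda$ converge to it almost everywhere. Each $x_i$ is a surjective linear image of $(x_0,u)$, and $\mathcal D_0$ has a density. So the path densities in (2.1) converge almost everywhere, and hence in $L^1$ by Scheffé's lemma. The strict inequality (3.1) therefore survives mollification.

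## 4. COUNTEREXAMPLES IN ONE DIMENSION

Appendix A of [1] concerns scalar systems, which cannot store their past inputs. We show that the order of the threshold is the same there. We then turn to the piecewise-linear policies of [1].

### 4.1. A Step Function.

**Theorem 6.** *For every $\gamma\in(0,1)$ and $\sigma>0$, there are a scalar LQR, a mixture $\mathcal D$ of two nondegenerate Gaussians, and a step function $\Lambda$ with one jump and*

$$\sup|\Lambda|=400\,\sigma\sqrt{(1-\gamma)/\gamma},$$

*such that $(K^*,1)$ is trapped in the class $Kx+\alpha\Lambda(x)$.*

With Corollary 5, this shows that $\frac12\le r_*(\gamma)\sqrt{\gamma/(1-\gamma)}\le400$ for all $\gamma$. We have not optimized the constant $400$.

*Proof of Theorem 6.* Take

$$B=R=1,\qquad P=1-\gamma,\qquad A=\gamma(1+\gamma P),\qquad Q=P\big(1-\gamma^3(1+\gamma P)\big).$$

Then $Q>0$, because $\gamma^3(1+\gamma P)\le\gamma(2-\gamma)<1$. The Riccati equation $P=Q+\gamma A^2P/(1+\gamma P)$ holds, and $A+K^*=A/(1+\gamma P)=\gamma$.

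Put $c=14/\sqrt{1-\gamma}$, $a=2c(1-\gamma)$ and $w=400/h$, so that $a\le w$. Define

$$\Lambda(x)=\begin{cases}a,&x\ge c,\\-w,&x<c.\end{cases}$$

With $K=K^*$, the dynamics are $x_{t+1}=\gamma x_t+\alpha\Lambda(x_t)+\eta_t$. We first take $x_0=2c$. Let $\xi_0=0$ and $\xi_{t+1}=\gamma\xi_t+\eta_t$.

For $\alpha=1$, the push $a$ tends to keep the state out of the expensive region. Indeed, $x_t=2c+\xi_t\ge c$ before the time $\tau=\min\{t:\xi_t<-c\}$. The process $\gamma^t\xi_t^2-\sum_{i=1}^t\gamma^i$ is a supermartingale, so optional stopping and Fatou's lemma give $c^2\,\mathbb E\gamma^\tau\le h^2$. Thus $\mathbb E\gamma^\tau\le\gamma/196$, and

$$J(K^*,1)\le\frac{a^2+w^2\,\mathbb E\gamma^\tau}{1-\gamma}\le784+\frac{400^2}{196}<1601 .$$

For $\alpha=1/4$, the push is too weak. From $\Lambda\le a$ we get

$$x_t\le\frac c2+\frac{3c}2\gamma^t+\xi_t.$$

Let $t_0\ge1$ be the first time with $\gamma^{t_0}\le1/3$, so that $\gamma^{t_0}>\gamma/3$. For $t\ge t_0$ we have $\mathbb P(x_t<c)\ge\mathbb P(\xi_t<0)=1/2$. Therefore

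$$J(K^*,1/4)\ge\frac{w^2}{16}\cdot\frac12\cdot\frac{h^2}{3}=\frac{400^2}{96}>1666 .$$

The value $v_\alpha(x)$ of $J(K^*,\alpha)$ from the initial state $x$ is bounded and satisfies

$$v_\alpha(x)=\alpha^2\Lambda(x)^2+\gamma\,\mathbb E\,v_\alpha\big(\gamma x+\alpha\Lambda(x)+\eta_0\big).$$

Hence it is continuous at $2c$. So (3.1) holds with $\alpha_1=1/4$ and $\alpha_2=1$ when $\mathcal D_0$ is a sufficiently narrow Gaussian centered at $2c$. Lemma 5 completes the proof. □

### 4.2. Piecewise-Linear Policies with Exploration.

Sections 4.1 and 4.2 of [1] argue for convergence under two separate extensions: Gaussian exploration, and the two-slope mean

$$F(x)=K_1\max(x,0)+K_2\min(x,0).\tag{4.1}$$

These extensions cannot be combined for general initial distributions. The class (4.1) corresponds to the unbounded feature $\Lambda(x)=|x|$, and no noise level protects it against all Gaussian initial distributions.

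**Theorem 7.** *For every controllable scalar LQR, every $\gamma\in(0,1)$ and every $\sigma>0$, there is a nondegenerate Gaussian initial distribution, with nonzero mean, under which the class (4.1) has a trapped parameter. In particular, it has a spurious local minimum.*

*Proof of Theorem 7.* Measure the state in units of $|B|\sigma$. Use the parameters $a=A+BK_1$ and $b=A+BK_2$, and let $a^*=A+BK^*$. The dynamics are $x_{t+1}=f(x_t)+\eta_t$ with $f(x)=ax_+-bx_-$. Lemma 1 applies, with

$$J(a,b)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[(a-a^*)^2(x_t)_+^2+(b-a^*)^2(x_t)_-^2\big].$$

For a large $y\ge1$, let $x_0=-y^{-3}(y+\xi)$, where $\xi$ is standard Gaussian.

First consider the line $b=-y^2$. If $|\xi|<1$, then $x_0<0$ and $f(x_0)\le2$. If also $\eta_0<-3$, then $x_1<-1$. The term $t=1$ therefore gives

$$J(a,-y^2)\ge\gamma\,(y^2+a^*)^2\,\mathbb P(|\xi|<1)\,\Phi(-3)\qquad\text{for every }a.\tag{4.2}$$

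Next consider $(a,b)=(1,-y^3)$, for which $f(x)=\max(x,-y^3x)$. Since $f(x_0)\ge y+\xi$ and $f(x)\ge x$, we have, for $t\ge1$,

$$x_t\ge y+Z_t,\qquad Z_t=\xi+\eta_0+\dots+\eta_{t-1}.$$

Hence $(x_t)_-\le|Z_t|\,\mathbf 1\{|Z_t|>y\}\le|Z_t|^3/y^2$. Using $\mathbb EZ_t^6=15(t+1)^3$, we get

$$y^3\|(x_t)_-\|_2\le4y(t+1)^{3/2}.$$

This also holds at $t=0$, since $y^3\|x_0\|_2\le y+1$. The recursion $x_{t+1}=(x_t)_++y^3(x_t)_-+\eta_t$ now gives $\|x_t\|_2=O\big(y(t+1)^{5/2}\big)$. It follows that $J(1,-y^3)=O(y^2)$, with a constant depending only on $\gamma$ and $a^*$.

The bound (4.2) is of order $y^4$. For large $y$, the cost on the entire line $b=-y^2$ thus exceeds the cost at $(1,-y^3)$. The term $t=0$ of $J$ is a positive definite quadratic form in $(a-a^*,b-a^*)$, so $(a^*,a^*)$ is the only optimum and $J\to\infty$ at infinity. For large $y$ we also have $-y^3<-y^2<a^*$. The intersection of $\{b\le-y^2\}$ with a large closed disc is then a trap for $(1,-y^3)$. □

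## 5. DISCUSSION AND CONCLUSION

For bounded features, the program of [1, Appendix A] succeeds in an explicit neighborhood of the optimum, without any regularity of the features. It cannot succeed globally, even for initial distributions with full support. In the worst case, the exploration noise must be comparable to the size of the nonlinear error times $\sqrt{\gamma/(1-\gamma)}$. For the existence of traps, the constant of proportionality tends to $1/\sqrt8$ as $\gamma\to1$.

**Future Work.** Three questions are left open.

*Exact Constants.* We do not know $r_*(\gamma)$ exactly at a fixed $\gamma$, nor the best constant among scalar systems.

*Training the Gain.* Corollary 5 is asymptotically sharp for traps when $K$ is trained. Convergence of the flow with the sharp constant is proved only for frozen $K$, since a trained gain can move away from $K^*$.

*Fixed Systems.* The systems in Theorems 4 and 6 have a memory that grows with the effective horizon. For a fixed system with a rapidly decaying optimal closed loop, the threshold may remain of order $\sigma$ as $\gamma\to1$.
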